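```latex
\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Rea}{Re}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
Input Bounds Independent of Team Size for Multi-Agent Systems under Concave Signal Temporal Logic Tasks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Control barrier functions can enforce signal temporal logic tasks with concave predicates, but the required speeds may grow exponentially with the number of agents. We determine how much robustness must be given up for a speed limit that does not grow at all. Followers are single integrators with unknown bounded couplings, and leaders move unpredictably with at most unit speed. The task is assumed to be strictly feasible at each instant, with a lead time for predicates that start late. For every task graph, we give a decentralized controller, with memory and communication between neighbors, under which no follower is faster than $K$. Each predicate loses $O(1/\ln K)$ in robustness, with a constant given by its slope and the range of relative positions of its own agents. For Euclidean distance predicates, the relative loss is at most $(\pi^2/2+o(1))/\ln^2K$ as $K\to\infty$. Both rates are optimal in the worst case over all teams. In dimension two or more, so is the constant $\pi^2/2$, even for centralized planners that know the future.
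\end{abstract}

\section{Introduction}
\label{sec:introduction}

Formation keeping and connectivity maintenance constrain the relative positions of agents. Signal temporal logic (STL) \cite{maler} attaches time windows to such constraints, and its robust semantics \cite{donze} measure the margin by which they hold. Time-varying control barrier functions turn STL tasks into feedback laws \cite{cbfstl}; \cite{source} does so for coupled multi-agent systems. For concave predicates, it essentially suffices in \cite{source} that the constraints are strictly feasible at each instant. This relies on unlimited inputs. Actuation limits enter the barrier design in \cite{buyukkocak}; \cite{marchesini} and \cite{zaccherini} allow overlapping tasks with acyclic dependencies; \cite{sah} tests at a given state whether barrier conditions are compatible with input bounds. Connectivity is maintained despite leaders or bounded perturbations in \cite{gustavi} and \cite{boskos}, under conditions that depend on the graph. The closest quantitative result that we know is \cite{bereg}: a \emph{single} facility that stays within $1+\eps$ times the optimal distance from moving clients needs a speed of order $\eps^{-1/2}$. A related static fact is that vector-valued Lipschitz extensions, unlike scalar ones, may have to move farther than their data \cite{ciosmak}.

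We ask whether feasibility at each instant still suffices under one speed limit for teams of all sizes. It does, up to a loss in robustness that vanishes as the limit grows. Let $K$ be the ratio between the speed limits of followers and leaders. For single integrators and concave predicates, and under the feasibility and lead time conditions of Assumption~\ref{ass:feasible}, we obtain a loss of order $1/\ln K$ on every task graph. For Euclidean distance predicates, the prescribed distances are exceeded at most by the factor
\begin{align}\label{eq:law}
1+\frac{\pi^2+o(1)}{2\ln^2K}\qquad(K\to\infty).
\end{align}
We then prove that \eqref{eq:law} is the exact worst case in dimension two or more. This holds already for connectivity maintenance on graphs of degree three, and for planners that know all states and the entire future. A tolerance $\eps$ can hence be met by all teams at the speed ratio $\exp((\pi+o(1))/\sqrt{2\eps})$, and the exponent cannot be improved.

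The controller runs a barrier law on auxiliary states and lets each agent pass its own auxiliary state through a rate limiter, in the spirit of reference governors \cite{garone}. The usual scalar rate limiter preserves order and commutes with translations, so that it is nonexpansive \cite{crandall}. Our main construction is a vector rate limiter whose Lipschitz constant is \eqref{eq:law}. Averaging over logarithmic scales and symmetrizing by invariant means are familiar tools of nonlinear functional analysis, see \cite{kalton} and \cite{benyamini}, and the sine window that we use is the extremal function of Wirtinger's inequality. To our knowledge, the limiters and the law \eqref{eq:law} are new.

Sec.~\ref{sec:background} states the problem. The controller is derived in Sec.~\ref{sec:strategy} and the lower bounds in Sec.~\ref{sec:lower}. Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
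\label{sec:background}

The Euclidean norm is $\|\cdot\|$. A \emph{signal} is a bounded continuous map $\bs y:\R\to\R^n$ that is constant on $(-\infty,0]$. Trajectories on $[0,T]$ are extended to signals by constants. Let $\osc_I\bs y:=\diam\bs y(I)$ and $\osc\bs y:=\osc_\R\bs y$.

\begin{lemma}\label{lem:glue}
A continuous map on an interval is $L$-Lipschitz if it is $L$-Lipschitz on a closed subset $Z$ and on each component of the complement of $Z$.

\begin{proof}
Split any subinterval at its first and last point in $Z$, if there are any, and add the three estimates.
\end{proof}
\end{lemma}

\subsection{Coupled Multi-Agent Systems}

The agents $i\in\{1,\hdots,M\}$ have positions $\bs x_i\in\R^n$, which are stacked into $\bs x$. Each agent is a leader or a follower. A \emph{leader} moves along an exogenous trajectory that is not known in advance. Its speed is bounded, and we choose the unit of time so that all leaders are $1$-Lipschitz. A \emph{follower} obeys
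\begin{align}\label{eq:system}
\dot{\bs x}_i=\bs u_i+c_i(\bs x,t),\qquad\|c_i(\bs x,t)\|\le C,
\end{align}
where the coupling $c_i$ is measurable and only $C$ is known. Solutions of \eqref{eq:system} are Filippov solutions \cite{cortes}.

\subsection{Signal Temporal Logic (STL)}

The predicate $\mu_l$ is true where $h_l(\bs x)\ge0$. We consider tasks $\phi:=\bigwedge_{l=1}^pG_{[a_l,b_l]}\mu_l$, where $G$ is the always operator. Their horizon is $T:=\max_lb_l$ and their robustness is
\begin{align*}
\rho^\phi(\bs x,0):=\min_{l\le p}\ \min_{t\in[a_l,b_l]}h_l(\bs x(t)).
\end{align*}
As in \cite{source}, eventually and until operators over conjunctions of predicates are included by fixing a time $t^*\in[a,b]$. We replace $F_{[a,b]}\psi$ by $G_{[t^*,t^*]}\psi$, and $\psi'U_{[a,b]}\psi''$ by $G_{[0,t^*]}\psi'\wedge G_{[t^*,t^*]}\psi''$. A robustness guarantee for the new formula also holds for the original one.

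\begin{assumption}\label{ass:concave}
Each $h_l$ is concave and is continuously differentiable outside its set of maximizers. There are a set $\mathcal V_l$ of agents and a constant $L_l$ such that $|h_l(\bs x)-h_l(\bs x')|\le L_l\max_{i\in\mathcal V_l}\|\bs x_i-\bs x_i'\|$ for all $\bs x,\bs x'$.
\end{assumption}

The sets $\mathcal V_l$ may overlap arbitrarily. Agents in a common $\mathcal V_l$ are \emph{neighbors}. A follower measures its own position and those of neighboring leaders, and it communicates continuously with neighboring followers. A \emph{distance predicate} has the form
\begin{align*}
h_l(\bs x)=1-\|\bs x_i-\bs x_j-\bs o_l\|/R_l
\end{align*}
with an offset $\bs o_l\in\R^n$ and a radius $R_l>0$.

\subsection{Problem Formulation}

Following \cite{source}, let $\mathfrak b_l(\bs x,t):=h_l(\bs x)-\gamma_l(t)$ for Lipschitz functions $\gamma_l$. A workspace of diameter $W$ is encoded by $M$ further functions $h_{p+i}(\bs x):=W/2-\|\bs x_i\|$ with $\gamma_{p+i}:=0$, $b_{p+i}:=T$, $\mathcal V_{p+i}:=\{i\}$, and $L_{p+i}:=1$. Let $\mathfrak C_\delta(t)$ consist of all $\bs x$ in which the leaders have their actual positions at time $t$ and $\mathfrak b_l(\bs x,t)\ge\delta$ for all $l$ with $t\le b_l$. Put $\mathfrak C(t):=\mathfrak C_0(t)$ and $I_l:=[\max(0,a_l-W),b_l]$.

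\begin{assumption}\label{ass:feasible}
There are $r\in\R$ and $\delta>0$ such that $\gamma_l\ge r$ on $I_l$ for all $l\le p$, $\bs x(0)\in\mathfrak C_\delta(0)$, and $\mathfrak C_\delta(t)\neq\emptyset$ for all $t\in[0,T]$.
\end{assumption}

Nothing is assumed about how fast $\mathfrak C(t)$ moves. The lead time in $I_l$ is the time needed to cross the workspace at unit speed. It is void for predicates with $a_l=0$. Define
\begin{align*}
\Delta_l:=\max_{i,j\in\mathcal V_l}\diam\{\bs x_i-\bs x_j\,|\,\bs x\in\mathfrak C(t),\ t\in I_l\}.
\end{align*}
If the task keeps the agents of $\mathcal V_l$ within distance $R$ of each other during $I_l$, then $\Delta_l\le2R$, however large the team is. A distance predicate has $L_l\Delta_l\le4(1-r)$.

\begin{problem}
Given $K$, derive a decentralized control law with $\|\bs u_i\|\le K+C$ for which the loss $r-\rho^\phi(\bs x,0)$ is as small as possible in the worst case over all teams and tasks that satisfy Assumptions~\ref{ass:concave} and~\ref{ass:feasible}.
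\end{problem}

\section{Control Approach}
\label{sec:strategy}

Sections~\ref{sec:concave} and~\ref{sec:distance} construct two rate limiters. Section~\ref{sec:controller} combines them with a barrier law.

\subsection{Rate Limiters for Concave Predicates}
\label{sec:concave}

\begin{definition}[Limiter]
A $K$-limiter is a causal map $\Phi$ from signals to $K$-Lipschitz signals that commutes with translations of $\R^n$, fixes every $1$-Lipschitz signal, and is such that $\Phi\bs y(t)$ lies in the convex hull of $\bs y([t-W,t])$ whenever $\osc\bs y\le W$.
\end{definition}

For $Q>1$, we measure the excess motion of a signal by
\begin{align*}
D_{\bs y}(t):=\sup_{0\le s\le s'}\min\big(\|\bs y(t-s)-\bs y(t-s')\|-s',\,Qs\big)
\end{align*}
and write $D$ if $\bs y$ is clear from the context.

\begin{lemma}\label{lem:D}
Let $\osc\bs y\le W$ and $\osc\tilde{\bs y}\le W$. Then:
\begin{itemize}
\item[a)] $0\le D\le W$, $D$ is $Q$-Lipschitz, and $D\equiv0$ if $\bs y$ is $1$-Lipschitz;
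\item[b)] $|D_{\bs y}(t)-D_{\tilde{\bs y}}(t)|\le\osc_{[t-W,t]}(\bs y-\tilde{\bs y})$;
\item[c)] $\osc_{[t-d,t-d/Q]}\bs y\le2d$ for all $d\ge D(t)$;
\item[d)] $\bs y$ is $1$-Lipschitz on $\{t\,|\,D(t)=0\}$.
\end{itemize}

\begin{proof}
The pair $s=s'=0$ gives the value zero, no pair gives more than $W$, and pairs with $s'>W$ give negative values. This proves the bounds in a), and b). If $\bs y$ is $1$-Lipschitz, no pair gives a positive value. Next, $D(t)$ is the supremum over all $t_2\le t_1$ of
\begin{align*}
\min\big(\|\bs y(t_1)-\bs y(t_2)\|-(t-t_2),\,Q(t-t_1)\big),
\end{align*}
since the terms with $t_1>t$ are negative. Each term is $Q$-Lipschitz in $t$, which completes a). Finally, $Qs>D(t)$ and $s'\ge s$ imply $\|\bs y(t-s)-\bs y(t-s')\|\le D(t)+s'$. By continuity, this extends to $Qs=D(t)$ and gives c) and d).
\end{proof}
\end{lemma}

The first limiter averages the past uniformly in the logarithm of the delay. Let $X_{\bs y}(t,0):=\bs y(t)$ and, for $d>0$,
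\begin{align*}
X_{\bs y}(t,d):=\frac1{\ln Q}\int_{d/Q}^{d}\bs y(t-s)\,\frac{\mathrm ds}{s}.
\end{align*}

\begin{theorem}\label{thm:concave}
The map $\Phi\bs y(t):=X_{\bs y}(t,D_{\bs y}(t))$ is a $(4Q/\ln Q)$-limiter. Let $\bs y_1,\hdots,\bs y_m$ satisfy $\osc\bs y_i\le W$ and $\osc_{[t-W,t]}(\bs y_i-\bs y_j)\le\Delta$ for all $i,j$. If $h$ is concave, is $L$-Lipschitz for the norm $\max_i\|\cdot\|$, and satisfies $h(\bs y_1,\hdots,\bs y_m)\ge r$ on $[t-W,t]$, then
\begin{align*}
h(\Phi\bs y_1(t),\hdots,\Phi\bs y_m(t))\ge r-2L\Delta/\ln Q.
\end{align*}

\begin{proof}
The function $X:=X_{\bs y}$ is continuous. For $d>0$, it is continuously differentiable with
\begin{align*}
\ln Q\,\frac{\partial X}{\partial d}&=\frac{\bs y(t-d)-\bs y(t-d/Q)}{d},\\
\ln Q\,\frac{\partial X}{\partial t}&=\frac{Q\bs y(t-d/Q)-\bs y(t-d)}{d}-\int_{d/Q}^d\frac{\bs y(t-s)}{s^2}\mathrm ds.
\end{align*}
In the second line, the positive weight and the total negative weight both equal $Q/d$. For $d\ge D(t)$, Lemma~\ref{lem:D}c) hence gives
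\begin{align}\label{eq:X}
\Big\|\frac{\partial X}{\partial d}\Big\|\le\frac2{\ln Q},\qquad\Big\|\frac{\partial X}{\partial t}\Big\|\le\frac{2Q}{\ln Q}.
\end{align}
Since $|\dot D|\le Q$, the speed of $\Phi\bs y$ is at most $4Q/\ln Q$ where $D>0$. Lemmas~\ref{lem:glue} and~\ref{lem:D}d) extend this bound to all times, because $4Q/\ln Q>1$. The other properties of a limiter follow from Lemma~\ref{lem:D}a) and the definition.

Now let $d:=\max_iD_{\bs y_i}(t)\le W$. Jensen's inequality gives $h(X_{\bs y_1}(t,d),\hdots,X_{\bs y_m}(t,d))\ge r$. By Lemma~\ref{lem:D}b) we have $0\le d-D_{\bs y_i}(t)\le\Delta$, so that \eqref{eq:X} yields $\|X_{\bs y_i}(t,d)-\Phi\bs y_i(t)\|\le2\Delta/\ln Q$.
\end{proof}
\end{theorem}

\subsection{Rate Limiters for Distance Predicates}
\label{sec:distance}

The loss in Theorem~\ref{thm:concave} arises because neighbors use different weights. We now select the weights through the variance of the signal. Two neighbors then use noticeably different weights only if their relative position has varied. In that case, averaging moves the relative position strictly into its ball, and the two effects cancel to first order.

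\begin{theorem}\label{thm:distance}
There are $K_0$ and $\eps(K)=(\pi^2/2+o(1))/\ln^2K$, both independent of $n$ and $W$, such that for each $K\ge K_0$ there is a $K$-limiter $\Phi$ with
\begin{align}\label{eq:lip}
\|\Phi\bs y(t)-\Phi\tilde{\bs y}(t)\|\le(1+\eps(K))\max_{[t-W,t]}\|\bs y-\tilde{\bs y}\|
\end{align}
whenever $\osc\bs y\le W$ and $\osc\tilde{\bs y}\le W$.

\begin{proof}
Let $N$ be the largest integer with $12N^{9/8}e^N\le K$, so that $N/\ln K\to1$. Put $\kappa:=N^{-9/8}$ and $Q:=4e^N/\kappa\le K/3$. All constants in $O(\cdot)$ are absolute, and $N$ is large.

\textbf{Step 1) Construction.} For $k\in\mathbb Z$, let $\bs z_k$ be the mean of $\bs y(t-s)$ over $s\in[e^k/4,e^k/2]$. Given $\sigma\in\R$, put $\theta_k:=\pi(\sigma-k)/N$ and call $k$ \emph{active} if $0\le\theta_k<\pi$. Define
\begin{align*}
w_k(\sigma):=\tfrac2N\sin^2\theta_k
\end{align*}
for the $N$ active indices, and $w_k(\sigma):=0$ otherwise. These weights are continuously differentiable in $\sigma$. With sums taken over active indices, $\sum w_k=\frac2N\sum\cos^2\theta_k=1$, and
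\begin{align}\label{eq:wprime}
w_k'=\tfrac{2\pi}N\sqrt{w_k}\,\sqrt{\tfrac2N}\cos\theta_k.
\end{align}
At most $N\eta+2$ active indices have $\sin\theta_k<\eta$. Let
\begin{align*}
\bar{\bs z}&:=\textstyle\sum w_k\bs z_k,&\bs d_k&:=\bs z_k-\bar{\bs z},\\
S^2&:=\textstyle\sum w_k\|\bs d_k\|^2,&H&:=S^2+\kappa^2D^2,
\end{align*}
where $D=D(t)$. If $D=0$, set $\Phi\bs y(t):=\bs y(t)$. Otherwise set $\Phi\bs y(t):=\bar{\bs z}(\sigma)$, where $\sigma$ solves
\begin{align}\label{eq:fixed}
\sigma=\tfrac12\ln H(\sigma),\qquad\sigma\le\ln(2D).
\end{align}

\textbf{Step 2) The solution of \eqref{eq:fixed} exists and is unique.} Any solution lies in $J:=[\ln(\kappa D),\ln(2D)]$. For $\sigma\in J$, the active means only use delays in $[D/Q,D]$. By Lemma~\ref{lem:D}c), they are within $2D$ of each other. Hence $\|\bs d_k\|\le2D$ and $S^2=\frac12\sum_{j,k}w_jw_k\|\bs z_j-\bs z_k\|^2\le2D^2$. Thus $\sigma-\frac12\ln H$ is nonpositive at the left end of $J$ and positive at the right end. Its derivative is $1-\beta$, where
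\begin{align*}
\beta:=\textstyle\sum w_k'\|\bs d_k\|^2/(2H).
\end{align*}
If $\sin\theta_k\ge N^{-3/4}$, then $|w_k'|\le2\pi N^{-1/4}w_k$. There are at most $3N^{1/4}$ other active indices, each with $|w_k'|\le4\pi N^{-11/4}$. They contribute at most $48\pi N^{-5/2}D^2=48\pi N^{-1/4}\kappa^2D^2$ to the numerator. Therefore $\beta=O(N^{-1/4})$ on $J$, and \eqref{eq:fixed} has exactly one solution, which satisfies $\sigma<\ln(2D)$.

\textbf{Step 3) A derivative estimate.} Let the signal and the time depend on a real parameter so that $D>0$ and all $\bs z_k$ are locally Lipschitz in it. Dots denote derivatives in this parameter. By Step 2 and the implicit function theorem, $\sigma$ is locally Lipschitz, and almost everywhere
\begin{align*}
(1-\beta)H\dot\sigma=\textstyle\sum w_k\langle\bs d_k,\dot{\bs z}_k\rangle+\kappa^2D\dot D.
\end{align*}
The output $\bs x:=\bar{\bs z}(\sigma)$ has $\dot{\bs x}=\sum w_k\dot{\bs z}_k+\dot\sigma\sum w_k'\bs d_k$. For a unit vector $\bs v$, it follows that
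\begin{align}\label{eq:dx}
\langle\bs v,\dot{\bs x}\rangle&=\textstyle\sum w_k\langle\bs v+\alpha\bs d_k,\dot{\bs z}_k\rangle+\alpha\kappa^2D\dot D,\\
\alpha&:=\textstyle\sum w_k'\langle\bs v,\bs d_k\rangle/((1-\beta)H).\nonumber
\end{align}
Call an active index \emph{inner} if $\sin\theta_k\ge N^{-1/4}$. At most $3N^{3/4}$ active indices are not inner. Put
\begin{align*}
S_1^2:=\sum_{k\text{ inner}}w_k\langle\bs v,\bs d_k\rangle^2,\qquad S_2^2:=S^2-S_1^2.
\end{align*}
We use \eqref{eq:wprime} and apply the Cauchy--Schwarz inequality to the inner and the remaining indices separately. This gives
\begin{align}\label{eq:alpha}
|\alpha|\le\frac{2\pi}N\cdot\frac{S_1+O(N^{-1/8})S}{H}.
\end{align}
Inner indices satisfy $\|\bs d_k\|\le S/\sqrt{w_k}\le N^{3/4}S$, and hence $\|\alpha\bs d_k\|=O(N^{-1/4})$. From $\sqrt{a^2+b}\le a+b/(2a)$ for $a>0$ we obtain
\begin{align*}
\|\bs v+\bs d\|&\le1+\langle\bs v,\bs d\rangle+\|\bs d\|^2/2,\\
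\|\bs v+\bs d\|&\le1+\langle\bs v,\bs d\rangle+\frac{\|\bs d\|^2-\langle\bs v,\bs d\rangle^2}{2(1-\|\bs d\|)}\quad\text{if }\|\bs d\|<1.
\end{align*}
Take $\bs d=\alpha\bs d_k$, with the second bound for inner indices and the first for the others. Since $\sum w_k\bs d_k=\bs0$,
\begin{align*}
\textstyle\sum w_k\|\bs v+\alpha\bs d_k\|\le1+\big(\tfrac12+O(N^{-1/4})\big)\alpha^2S_2^2.
\end{align*}
Now $S_1S_2\le H/2$ and \eqref{eq:alpha} give $|\alpha|S_2\le\frac\pi N(1+O(N^{-1/8}))$. Likewise, $S\kappa D\le H/2$ gives $|\alpha|\kappa^2D=O(\kappa/N)$. We conclude from \eqref{eq:dx} that
\begin{align}\label{eq:key}
\|\dot{\bs x}\|\le(1+\eps)\max\Big(\max_{k\text{ active}}\|\dot{\bs z}_k\|,\ |\dot D|/2\Big)
\end{align}
with $\eps=\eps(K)=\pi^2/(2N^2)+O(N^{-17/8})$.

\textbf{Step 4) Conclusion.} The map $\Phi$ is causal, commutes with translations, and fixes $1$-Lipschitz signals. Its output lies in the convex hull of $\bs y([t-D,t])$. In both uses of \eqref{eq:key} below, it is therefore also continuous at parameters with $D=0$.

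First take $t$ as the parameter. Active indices have $e^k>\kappa De^{-N}$, so that Lemma~\ref{lem:D}c) gives $\|\dot{\bs z}_k\|\le8De^{-k}\le2Q$. As $|\dot D|\le Q$, the speed is at most $3Q\le K$ where $D>0$. By Lemmas~\ref{lem:glue} and~\ref{lem:D}d), $\Phi$ is a $K$-limiter.

Next fix $t$ and consider the signals $(1-\tau)\bs y+\tau\tilde{\bs y}$ for $\tau\in[0,1]$, whose oscillation is at most $W$. Let $\Delta$ be the maximum in \eqref{eq:lip}. Then $\|\dot{\bs z}_k\|\le\Delta$ for active $k$, and $|\dot D|\le2\Delta$ by Lemma~\ref{lem:D}b). Where $D=0$, the output is $(1-\tau)\bs y(t)+\tau\tilde{\bs y}(t)$, which is $\Delta$-Lipschitz in $\tau$. Hence \eqref{eq:key} and Lemma~\ref{lem:glue} prove \eqref{eq:lip}.
\end{proof}
\end{theorem}

\subsection{Decentralized Control of Multi-Agent Systems}
\label{sec:controller}

For leaders, put $\bs y_i:=\bs x_i$. Each follower keeps an auxiliary state $\bs y_i$, starts it at $\bs x_i(0)$, and applies
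\begin{subequations}\label{eq:controller}
\begin{align}
\dot{\bs y}_i&=\lambda\sum_{l:\,i\in\mathcal V_l}q_l(\bs y,t)\nabla_{\bs y_i}h_l(\bs y),\label{eq:virtual}\\
\bs u_i&=(K+C)\frac{\Phi\bs y_i(t)-\bs x_i}{\|\Phi\bs y_i(t)-\bs x_i\|},\label{eq:input}
\end{align}
\end{subequations}
with $\bs u_i:=\bs0$ if the denominator vanishes. Here $q_l:=\max(0,\delta-\mathfrak b_l)$ for $t\le b_l$ and $q_l:=0$ afterwards. Terms with $q_l=0$ are omitted. The gain satisfies $\lambda\ge4MW^2\Gamma/\delta^3$, where $\Gamma:=\sum_{l=1}^{p+M}(L_l+\|\dot\gamma_l\|_\infty)$. Only auxiliary states of neighbors enter the penalty flow \eqref{eq:virtual}, and \eqref{eq:input} needs no communication.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:concave} and~\ref{ass:feasible} hold. The law \eqref{eq:controller} has $\|\bs u_i\|\le K+C$. In both of the following cases, all followers are $K$-Lipschitz along every closed-loop solution.

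a) If $K\ge e^4$ and $\Phi$ is the limiter of Theorem~\ref{thm:concave} with $Q:=K$, then
\begin{align*}
\rho^\phi(\bs x,0)\ge r-\max_{l\le p}\frac{2L_l\Delta_l}{\ln K}.
\end{align*}

b) Let $r<1$, and let each predicate be a distance predicate or depend on one agent only. If $K\ge K_0$ and $\Phi$ is the limiter of Theorem~\ref{thm:distance}, then
\begin{align*}
\rho^\phi(\bs x,0)\ge r-(1-r)\,\eps(K).
\end{align*}

\begin{proof}
Since $\mathfrak C_\delta(t)\ne\emptyset$, each $q_l$ vanishes at the maximizers of $h_l$. The right-hand side of \eqref{eq:virtual} is thus continuous in $\bs y$ and grows at most linearly. It equals $-\lambda\nabla P$, where $P:=\frac12\sum_lq_l^2$ is convex in $\bs y$ and $\nabla$ acts on the followers. Hence \eqref{eq:virtual} has a unique solution on $[0,T]$.

Suppose that $P\le\delta^2/2$ at time $t$. Then all $q_l\le\delta$, so that $\bs y\in\mathfrak C(t)$. Pick $\bs y^*\in\mathfrak C_\delta(t)$. If $q_l>0$, concavity shows that the derivative of $h_l$ at $\bs y$ along $\bs y^*-\bs y$ is at least $q_l$. This direction has no leader components and has norm at most $\sqrt MW$. Therefore $\|\nabla P\|\ge2P/(\sqrt MW)$ and, almost everywhere,
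\begin{align*}
\dot P\le-4\lambda P^2/(MW^2)+\delta\Gamma.
\end{align*}
The right-hand side is nonpositive if $P\ge\delta^2/4$. Since $P$ starts at zero and only jumps downwards, $P\le\delta^2/4$ and $\bs y(t)\in\mathfrak C(t)$ throughout. In particular, $\osc\bs y_i\le W$.

We have $\Phi\bs y_i(0)=\bs x_i(0)$. Whenever the distance between a follower and $\Phi\bs y_i$ is positive, its derivative is at most $-(K+C)+C+K=0$. Hence $\bs x_i=\Phi\bs y_i$. This also holds for leaders, since $\Phi$ fixes their trajectories.

Let $l\le p$ and $t\in[a_l,b_l]$. On $[t-W,t]$, the signal $\bs y$ only takes values in $\bs y(I_l)$, where $h_l\ge r$. Theorem~\ref{thm:concave} gives a). For a distance predicate, apply \eqref{eq:lip} to $\bs y_i$ and $\bs y_j+\bs o_l$ to obtain $\|\bs x_i-\bs x_j-\bs o_l\|\le(1+\eps(K))(1-r)R_l$. A predicate of one agent remains at least $r$ by concavity and the convex hull property. This gives b).
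\end{proof}
\end{theorem}

\begin{remark}
For the dynamics $\dot{\bs x}_i=f_i+g_i\bs u_i+c_i$ of \cite{source}, where $g_i$ has full row rank, solve $f_i+g_i\bs u_i=\bs v_i$ with $\bs v_i$ given by \eqref{eq:input}. The input bound then also involves $f_i$ and a right inverse of $g_i$, but not $M$. The gain $\lambda$ does depend on the team, but it acts only on auxiliary states. Part b) is asymptotic, and we have not tried to make $K_0$ small.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

Let $C=0$. The bounds in this section hold for all $K$-Lipschitz follower trajectories from all initial positions. They hence apply to centralized and noncausal controllers.

\subsection{Concave Predicates}

Let $n=1$ and $T=1$. Consider a leader $x_0(t):=t$, followers $x_1,\hdots,x_m$, and
\begin{align*}
h_k(\bs x):=\tfrac1{8m}-2^{-k}|x_k-2x_{k-1}|,\qquad k=1,\hdots,m,
\end{align*}
all imposed on $[0,1]$. The positions $x_k=2^kt$ verify Assumption~\ref{ass:feasible} with $r=\gamma_k=0$, $\delta=\frac1{8m}$, and $W=2^{m+2}$. If all $h_k\ge-\eps$ at time $t$, telescoping gives
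\begin{align}\label{eq:lever}
|2^{-k}x_k-t|\le k\eps+\tfrac18.
\end{align}
For $\eps=0$, this shows $\Delta_k\le2^{k+1}$ and hence $L_k\Delta_k\le6$. It also shows that \emph{every} controller that stays in $\mathfrak C(t)$ needs the speed $\frac34\cdot2^m$. In contrast, Theorem~\ref{thm:main}a) loses at most $12/\ln K$ at speed $K$, for every $m$.

Now let $j:=\lceil\log_2K\rceil+1\le m$. For $K$-Lipschitz trajectories with loss $\eps$, \eqref{eq:lever} at $t=0$ and $t=1$ gives $\frac12\ge2^{-j}K\ge\frac34-2j\eps$. Thus $\eps\ge1/(8j)$, and Theorem~\ref{thm:main}a) is optimal up to a constant factor.

\subsection{Distance Predicates}

We identify the plane with $\C$. For $\eps\in[0,1]$, an \emph{$\eps$-mean} is a map $U:\C^m\to\C$ that is $(1+\eps)$-Lipschitz for the maximum norm and satisfies $U(\bs0)=0$ and $U(\bs\xi+z\bs1)=U(\bs\xi)+z$ for all $z\in\C$. Its derivatives $A_k:=\partial U/\partial\xi_k$ and $B_k:=\partial U/\partial\bar\xi_k$ exist almost everywhere and satisfy $|A_k|,|B_k|\le2$ and $\sum_kA_k=1$. Let $\bs e_k$ be the $k$th unit vector.

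\begin{lemma}\label{lem:mean}
Let $U$ be an $\eps$-mean and $w_k:=\Rea U(\bs e_k)$.

a) Almost everywhere and for all $\bs\vartheta\in\R^m$,
\begin{align*}
\big|\textstyle\sum_kB_k\sin\vartheta_k\big|\le\eps+\sum_k(1-\cos\vartheta_k)\Rea A_k.
\end{align*}

b) Fix $m$ and a bounded random vector $\bs\xi\in\C^m$ with a density. As $\eps\to0$, uniformly in $U$, the vector $\bs w$ is within $o(1)$ of a probability vector, $\E|U(\bs\xi)-\sum_kw_k\xi_k|=o(1)$, and $\E A_k(\bs\xi)=w_k+o(1)$.

\begin{proof}
For $|\omega|=1$, the derivative in the direction $(\omega e^{\mathrm i\vartheta_k})_k$ has modulus at most $1+\eps$. Hence
\begin{align*}
\Rea\textstyle\sum_k\big(A_ke^{\mathrm i\vartheta_k}+\bar\omega^2B_ke^{-\mathrm i\vartheta_k}\big)\le1+\eps.
\end{align*}
Average this with the same inequality for $(\mathrm i\omega,-\bs\vartheta)$ and maximize over $\omega$ to obtain a).

If $\eps=0$, letting $\bs\vartheta\to\bs0$ in a) gives $B_k=0$. Then $U$ is holomorphic and Lipschitz, so it is linear by Liouville's theorem. Its coefficients sum to one and their moduli sum to at most one. They thus form a probability vector. By the Arzel\`a--Ascoli theorem, every sequence of $\eps$-means with $\eps\to0$ has a subsequence that converges locally uniformly to such a map. The derivatives then converge weak$^*$ in $L^\infty$. This proves b).
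\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $r<1$, and $0<\nu<\pi^2/2$. For every sufficiently large $K$, there are a team, leader trajectories, and a task satisfying Assumptions~\ref{ass:concave} and~\ref{ass:feasible} such that all $K$-Lipschitz follower trajectories have
\begin{align*}
\rho^\phi(\bs x,0)<r-(1-r)\,\nu/\ln^2K.
\end{align*}
The task consists of distance predicates with zero offsets, a common radius, and the common interval $[0,T]$. Each agent has at most three neighbors.

\begin{proof}
We may take $n=2$, since leaders can be kept in a plane and followers projected onto it. Put $\Lambda:=\ln K$ and $\eps:=\nu/\Lambda^2$. Suppose that the claim fails along a sequence $K\to\infty$. We show that this forces $2\nu\ge\pi^2$.

\textbf{Step 1) A team of paths.} Fix such a $K$. Let $\mathcal X$ be the space of bounded continuous maps $y:\R\to\C$ with the supremum norm. For a finite set $\mathcal Y\subset\mathcal X$ with $0\in\mathcal Y$, form a team on the time interval $[-|\mathcal Y|,|\mathcal Y|]$, shifted to start at zero, as follows. Each $y\in\mathcal Y$ is an agent. It is a leader that moves along $y$ if $y$ is $1$-Lipschitz, and a follower otherwise. Attach a path of $|\mathcal Y|$ further followers to each $y$. For $y\ne y'$, join these two paths by a chain of followers with $\lfloor\|y-y'\|_\infty/\ell\rfloor+1$ links, where $\ell>0$ and different chains have different endpoints. Each link carries a distance predicate of radius $\ell/(1-r)$.

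All degrees are at most three. Place $y$ and its path at $y(t)$ and space each chain evenly. All links are then shorter than $\ell$, uniformly in $t$. So Assumption~\ref{ass:feasible} holds with $\gamma_l\equiv r$ and a large $W$. By supposition, there are $K$-Lipschitz trajectories along which no link is longer than $(1+\eps)\ell$. If $\ell$ is small, the agents $y$ and $y'$ then stay within $(1+1/|\mathcal Y|)(1+\eps)\|y-y'\|_\infty$ of each other. Taking $y'=0$ bounds the position of $y$ independently of $\mathcal Y$.

By Tychonoff's theorem, these positions converge along a subnet of the sets $\mathcal Y$ to a map $\Psi:\mathcal X\times\R\to\C$. This map is $(1+\eps)$-Lipschitz in $y$ and $K$-Lipschitz in $t$, and $\Psi(y,t)=y(t)$ for $1$-Lipschitz $y$. The function
\begin{align*}
(z,s)\mapsto\Psi\big(y(\cdot-s)+z,s\big)-z
\end{align*}
is bounded by $(1+\eps)\|y\|_\infty$. Every abelian group has a translation-invariant mean on its bounded functions \cite{benyamini}. Let $F(y)$ be such a mean of the above function over $\C\times\R$. Then $F$ is $(1+\eps)$-Lipschitz, $F(y+z)=F(y)+z$, and
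\begin{align}
&F(y)=y(0)\quad\text{if $y$ is $1$-Lipschitz},\label{eq:slow}\\
&|F(y(\cdot+s))-F(y)|\le K|s|.\label{eq:fast}
\end{align}
For every finite continuous partition of unity $(\psi_k)$ on $\R$ and every $R>0$, the map $\bs\xi\mapsto F(R\sum_k\xi_k\psi_k)/R$ is therefore an $\eps$-mean.

\textbf{Step 2) The weights vary slowly with the amplitude.} Fix an integer $N\ge3$, and put $m:=N^2$ and $t_k:=K^{k/N}$ for $k=0,\hdots,m$. Let $\psi_0,\hdots,\psi_m$ be the piecewise linear hat functions of $|t|$ with nodes $t_k$, continued as constants for $|t|\le t_0$ and $|t|\ge t_m$. For $v\in\R$, define
\begin{align*}
U_v(\bs\xi):=K^{-v}F\big(K^v\textstyle\sum_k\xi_k\psi_k\big),\quad w_k^K(v):=\Rea U_v(\bs e_k).
\end{align*}
Let $A_k,B_k$ be the derivatives of $U_v$, and fix $\bs g\in\R^{m+1}$. Lemma~\ref{lem:mean}a) with $\bs\vartheta=\bs g/\Lambda$ gives
\begin{align}\label{eq:B}
\Lambda\big|\textstyle\sum_kg_kB_k\big|\le\nu+\frac12\sum_kg_k^2\Rea A_k+o(1).
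\end{align}
Here and below, $o(1)$ refers to $K\to\infty$ and is uniform in $v$. The choice $\bs g=\bs e_k$ shows $\Lambda|B_k|\le7$ for large $K$.

Let $\zeta$ be uniform on the unit circle, and let $\bs\chi$ be independent of $\zeta$ and uniform on the unit polydisc. For fixed $\eta\in(0,1]$, put
\begin{align*}
\bs\xi:=\zeta\bs g+\eta\bs\chi,\qquad f(v):=\Rea\E[\bar\zeta\,U_v(\bs\xi)].
\end{align*}
Since $\bs\xi$ is bounded and has a density, we may differentiate under the expectation. From $U_v(\bs\xi)=K^{-v}U_0(K^v\bs\xi)$,
\begin{align*}
f'(v)=\Lambda\Rea\E\big[\bar\zeta\big(\textstyle\sum_k(A_k\xi_k+B_k\bar\xi_k)-U_v(\bs\xi)\big)\big].
\end{align*}
The law of $(\zeta,\bs\xi)$ is invariant under multiplication by $e^{\mathrm i\theta}$. Differentiating this invariance at $\theta=0$ yields
\begin{align*}
0=\E\big[\bar\zeta\big(\textstyle\sum_k(A_k\xi_k-B_k\bar\xi_k)-U_v(\bs\xi)\big)\big].
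\end{align*}
Hence $f'(v)=2\Lambda\Rea\E[\bar\zeta\sum_kB_k\bar\xi_k]$. By \e
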